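# Approximate Disturbance Decoupling Over Diffusive Mesh Networks: From Minimum Cuts to Effective Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many input and output nodes a stabilizing output feedback needs in order to bring the $H_\infty$ gain from disturbance nodes to target nodes below $\varepsilon$. The networks are undirected and diffusive, with $n$ nodes, bounded degrees, and weights bounded above and below. The relevant quantity is a soft cut $\kappa(\ell)$, with $\ell=\log(n/\varepsilon)$, which is at most the minimum cut and at most $\ell$ times the effective conductance. If cycles of bounded length generate the cycle space and the two node sets are connected, then $O((1+\kappa(\ell))\log^2(2+\ell))$ nodes suffice. Conversely, on every planar consensus network of this class in which the two sets fill disjoint discs, and for $\varepsilon\le n^{-10}$, every linear time-invariant controller needs $\Omega(1+\kappa(\ell))$ inputs and outputs. For constant disturbances the two bounds match up to a constant. On a square cylindrical grid, a polynomially small gain takes $O(\log n\,(\log\log n)^2)$ nodes, while exact decoupling takes order $\sqrt n$.

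## I. Introduction

The Disturbance Decoupling Problem (DDP) asks for a feedback under which given target variables do not respond to given disturbances [1], [2]. When the plant is a network and each signal is attached to one node, we can also ask how few input and output nodes are enough. Lebon and Altafini [3] showed that invariant sets of nodes turn this question into a cut problem.

Cuts can be expensive. On a two-dimensional grid with $n$ nodes, separating two macroscopic regions takes order $\sqrt n$ nodes. This is the cost of a gain that is exactly zero. Here we ask for the cost of a gain at most $\varepsilon$, with internal stability.

We consider undirected diffusive networks with bounded degrees and comparable weights. For them the cut is replaced by the value $\kappa(\ell)$ of a max-flow problem with quadratic losses, where $\ell=\log(n/\varepsilon)$. This value is proportional to the effective conductance for small $\ell$, and tends to the minimum cut as $\ell\to\infty$. We prove two bounds.

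- $O((h+\kappa(\ell))\log^2(2+\ell))$ nodes suffice (Theorem 3). Here $h$ counts the independent long cycles of the graph and the components of the disturbance and target sets. For a mesh without holes, in any dimension, and two connected sets, $h=1$.
- $\Omega(1+\kappa(\ell))$ nodes are necessary if the network is planar and has no leaks, the two sets fill disjoint discs, and $\varepsilon\le n^{-10}$ (Theorem 4).

When both apply and $h$ is bounded, they give a quantitative min-cut/max-flow theorem. It determines the minimal node cardinality up to a factor $O((\log\log(1/\varepsilon))^2)$, for each graph and each admissible choice of weights. No genericity is assumed.

The main step is to show that all the signals on a large cut can be reconstructed from a few nodes by a stable causal filter. A rank bound at each frequency does not give this. The measurements must be single nodes, the same nodes must serve at all frequencies, and unstable zeros must not obstruct the filter. By symmetry, a few input nodes can likewise imitate actuation of the whole cut. The exact feedback of [3] can then be implemented approximately through these two small sets.

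*Literature review.* Minimal node-set solutions of the exact DDP are computed in [3] for state and dynamical feedback and in [4] for static output feedback. They are applied to oscillator networks in [5]. Sensor location for exact generic decoupling is studied in [6]. Almost disturbance decoupling [7] fixes the inputs and outputs and asks whether the gain can be made arbitrarily small. For actuator selection in general, see the survey [8]. We know of no earlier graph-theoretic law relating the number of nodes to the attenuation level.

Active cloaking creates quiet zones with a few multipolar devices [9] or with distributed heat sources [10], for a homogeneous medium and a known incident field. The closest mathematical results concern low-rank approximation of elliptic problems with rough coefficients [11]. In particular, Hauck, Ma and Peterseim [12] prove that the $j$-th Kolmogorov width of local solutions in $\mathbb R^d$ is at most $\exp(-cj^{1/(d-1)})$. These results concern static problems on Euclidean domains and allow arbitrary linear measurements.

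Several ideas in our proofs are borrowed. Following the determinant of an energy form along a family of boundaries comes from Li and Wang [13]. The connectivity of cuts under short cycles is as in Timár [14]. The lower bound uses Fomin's identity [15], its positivity for an odd number of paths in an annulus (see [16]), and Moser's logarithmic energy estimate [17].

Section II introduces soft cuts, and Section III formulates the problem and gives the reconstruction results. Section IV contains the cardinality bounds, Section V the feedback law, and Section VI two examples. All proofs are in the Appendices.

## II. Elements of potential theory over networks

### A. Notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n$ nodes. Each edge $e$ has a reference orientation, and $\nabla_ex$ is the increment of a node function $x$ along it. The disturbance set $\mathcal D$ and the target set $\mathcal T$ are nonempty and disjoint.

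We write $x_{\mathcal S}$ for a subvector, $M[\mathcal S,\mathcal S']$ for a submatrix, $\mathbf e_v$ for an elementary vector, and $\sigma_j$ for the $j$-th largest singular value. Norms are Euclidean or induced, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. As in [3], $\mathcal W^\perp=\mathcal V\smallsetminus\mathcal W$. The in-boundary $\partial_-\mathcal W$ consists of the nodes of $\mathcal W$ with a neighbor in $\mathcal W^\perp$, and the out-boundary is $\partial_+\mathcal W=\partial_-(\mathcal W^\perp)$.

A constant $\lambda\ge3$ is fixed throughout. The notation $a\lesssim b$ means $a\le cb$ with $c$ depending on $\lambda$ only. The same convention applies to $O(\cdot)$, to $\asymp$, and to the constants $c_i\geq 1$.

### B. Diffusive systems over networks

Let $(Lx)_v=\sum_{u\sim v}a_{uv}(x_v-x_u)$ be the weighted Laplacian and $\Gamma=\operatorname{diag}(\gamma_v)$ a matrix of leaks. We consider

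$$\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx,\qquad A=-L-\Gamma. \tag{1}$$

The matrices $B,C^\top,D,T^\top$ have elementary columns indexed by the node sets $\mathcal B,\mathcal C,\mathcal D,\mathcal T$.

**Assumption 1.** All degrees are at most $\lambda$, $a_{uv}=a_{vu}\in[1/\lambda,1]$ on every edge, and $\gamma_v\in[0,1]$.

For a node $v_0$, put $A_0=A-\mathbf e_{v_0}\mathbf e_{v_0}^\top$ and $R(s)=(sI-A_0)^{-1}$. The Cauchy–Schwarz inequality along paths to $v_0$ gives

$$-A_0\succeq(\lambda n^2)^{-1}I,\qquad \|R\|_\infty\le\lambda n^2. \tag{2}$$

### C. Soft cuts

For $\ell>0$, let $H_\ell(y)=\ell y^2/2$ if $|y|\le1/\ell$, and $H_\ell(y)=|y|-1/(2\ell)$ otherwise.

**Definition 1 (Soft cut).**

$$\kappa(\ell)=\min\Big\{\sum_{e}H_\ell(\nabla_e\varphi)\ :\ \varphi=0\text{ on }\mathcal D,\ \varphi=1\text{ on }\mathcal T\Big\}.$$

The soft cut does not depend on the weights. Let $\kappa_\infty$ be the size of a minimum $\mathcal D$-to-$\mathcal T$ edge cut. Let $g=\min\sum_e(\nabla_e\varphi)^2$, over the same functions $\varphi$, be the effective conductance. A *flow* is an edge function that is divergence-free outside $\mathcal D\cup\mathcal T$, and $\operatorname{val}f$ is its net outflow from $\mathcal D$.

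**Proposition 1.**

(a) $\kappa(\ell)=\max\{\operatorname{val}f-\|f\|^2/(2\ell)\}$, over the flows with $|f_e|\le1$ for all $e$.

(b) $\kappa_\infty(1-n/(2\ell))\le\kappa(\ell)\le\min\{\kappa_\infty,\ell g/2\}$, and $\kappa(\ell)=\ell g/2$ for all small enough $\ell$.

(c) $\kappa(\ell)\le\kappa(\alpha\ell)\le\alpha\kappa(\ell)$ for $\alpha\ge1$.

(d) There is a minimizer $\varphi:\mathcal V\to[0,1]$ such that, for $0<t<1$, each component of $\{\varphi>t\}$ meets $\mathcal T$ and each component of $\{\varphi<t\}$ meets $\mathcal D$.

By item (a), $\kappa(\ell)$ is computed by a convex quadratic program. From now on $\varphi$ is a minimizer as in item (d).

### D. Holes

Fix a family $\mathcal F$ of cycles of length at most $\lambda$, possibly empty, such that each edge lies on at most $\lambda$ of them. After enlarging $\lambda$, one may take all cycles up to any fixed length. Let $b$ be the codimension of the span of $\mathcal F$ in the cycle space of $\mathcal G$ over $\mathbb F_2$. Define

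$$h=b+\operatorname{comp}(\mathcal D)+\operatorname{comp}(\mathcal T)-1\ \ge1,$$

where $\operatorname{comp}$ counts the components of the induced subgraph. Two edges are *linked* if they lie on a common cycle of $\mathcal F$.

**Proposition 2.** If $t\in(0,1)$ is not a value of $\varphi$, then the edges between $\{\varphi<t\}$ and $\{\varphi>t\}$ form at most $h$ connected classes under linking.

## III. Approximate disturbance decoupling over networks: formulation and reconstruction of a cut

Following [3], a placement $(\mathcal B,\mathcal C)$ is *admissible* if $\mathcal B\cap\mathcal D=\mathcal C\cap\mathcal T=\emptyset$.

**Problem 1 ($\varepsilon$-DDP).** Given (1), find a proper finite-dimensional linear time-invariant feedback from $y$ to $u$ that makes the closed loop internally stable and whose closed-loop transfer matrix from $w$ to $z$ satisfies $\|G_{zw}\|_\infty\le\varepsilon$.

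In the *steady-state* $\varepsilon$-DDP, the last requirement is replaced by $\|G_{zw}(0)\|\le\varepsilon$.

In this section $\ell\ge\max\{1,\log n\}$ and $k=h+\kappa(\ell)$. Choose $t_*\in(2/5,3/5)$ that is not a value of $\varphi$, and put $\mathcal W=\{\varphi<t_*\}$. The exact solution of [3] associated with $\mathcal W$ measures all of $\partial_-\mathcal W$ and actuates all of $\partial_+\mathcal W$.

### A. Sampling the in-boundary

To treat all frequencies together, we let the node variables take values in a complex Hilbert space $\mathcal H$ of finite dimension $\tau$. Let $Z$ and $Y_v$ be operators on $\mathcal H$ with

$$\|Z\|\le1,\qquad \operatorname{Re}Z\succeq I/3,\qquad\operatorname{Re}Y_v\succeq0.$$

Define

$$(\mathcal Lx)_v=\sum_{u\sim v}a_{uv}Z(x_v-x_u)+Y_vx_v,\qquad \mathcal X=\{x\in\mathcal H^{\mathcal V}:(\mathcal Lx)_v=0\ \ \forall v\notin\mathcal D\}.$$

**Theorem 1 (Sampling).** Under Assumption 1, there is $\mathcal C\subseteq\mathcal W$ with $|\mathcal C|\lesssim k\log^2(2\tau)$ such that

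$$\|x_v\|\le e^{-\ell}\|x\|+\sqrt\tau\,e^{3\ell}\|x_{\mathcal C}\|\qquad\forall x\in\mathcal X,\ \forall v\in\partial_-\mathcal W. \tag{3}$$

### B. Causal reconstruction

**Theorem 2 (Reconstruction).** Under Assumption 1, there are a set $\mathcal C\subseteq\mathcal W$ with $|\mathcal C|\lesssim k\log^2(2+\ell)$ and a stable proper real-rational matrix $M$ such that

$$\|R[\partial_-\mathcal W,\mathcal D]-M\,R[\mathcal C,\mathcal D]\|_\infty\lesssim n^5e^{-\ell/2},\qquad\|M\|_\infty\lesssim ne^{4\ell}. \tag{4}$$

If the first estimate is required only at $s=0$, one can take $|\mathcal C|\lesssim k$ and $M$ constant.

We may exchange $\mathcal D$ and $\mathcal T$, replacing $\varphi$ by $1-\varphi$ and $t_*$ by $1-t_*$. Since $R$ is symmetric, this gives $\mathcal B\subseteq\mathcal W^\perp$ and a stable $M'$, with the same bounds on size and norm, such that

$$\|R[\mathcal T,\partial_+\mathcal W]-R[\mathcal T,\mathcal B]\,M'\|_\infty\lesssim n^5e^{-\ell/2}. \tag{5}$$

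## IV. Minimal node cardinality $\varepsilon$-DDP

**Problem 2 (Minimal node cardinality $\varepsilon$-DDP).** Find the least value $N(\varepsilon)$ of $|\mathcal B|+|\mathcal C|$ over the admissible placements for which the $\varepsilon$-DDP is solvable.

The steady-state analogue is denoted by $N_0(\varepsilon)$, so $N_0(\varepsilon)\le N(\varepsilon)$. In this section $0<\varepsilon\le1$, $\ell=\log(n/\varepsilon)$ and $k=h+\kappa(\ell)$.

### A. Placing inputs and outputs

**Theorem 3.** Under Assumption 1,

$$N_0(\varepsilon)\lesssim h+\kappa(\ell),\qquad N(\varepsilon)\lesssim\big(h+\kappa(\ell)\big)\log^2(2+\ell).$$

In particular, $N(\varepsilon)\lesssim(h+g\ell)\log^2(2+\ell)$.

Most of the construction uses only the graph. It takes a few level cuts of $\varphi$, splits each into connected pieces across which the potential drops have a small sum, and selects one node per piece. At a small extra cost the whole placement becomes independent of the weights.

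**Proposition 3.** There is a random admissible placement of $O(k\log^2(2+k\ell))$ nodes, whose distribution depends only on $\mathcal G,\mathcal D,\mathcal T,\mathcal F,\lambda,\varepsilon$, with the following property. For each fixed choice of weights and leaks satisfying Assumption 1, the $\varepsilon$-DDP is solvable with probability at least $1/2$.

### B. Optimality

**Assumption 2.** $\Gamma=0$, and $\mathcal G$ is drawn on the sphere without crossings. There are two disjoint closed discs, each bounded by a cycle of $\mathcal G$, whose node sets are $\mathcal D$ and $\mathcal T$.

**Theorem 4.** Under Assumptions 1 and 2, let $\varepsilon\le n^{-10}$. Every solution of the steady-state $\varepsilon$-DDP satisfies

$$\min\{|\mathcal B|,|\mathcal C|\}\gtrsim1+\kappa(\ell).$$

The same bound on the numbers of inputs and outputs holds when $B$ and $C$ are arbitrary real matrices.

**Corollary 1 (Quantitative min-cut/max-flow).** Under Assumptions 1 and 2, suppose that at most $\lambda$ faces have more than $\lambda$ sides. Then, for $\varepsilon\le n^{-10}$,

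$$N_0(\varepsilon)\asymp1+\kappa(\ell),\qquad 1+\kappa(\ell)\lesssim N(\varepsilon)\lesssim\big(1+\kappa(\ell)\big)\big(\log\log\tfrac1\varepsilon\big)^2.$$

*Remark 1.* Letting $\varepsilon\to0$ in Theorem 4 shows that exact decoupling with stability needs order $\kappa_\infty$ nodes. Under Assumptions 1 and 2, the cut solutions of [3], [4] are therefore optimal up to a constant for the exact problem, including for nongeneric weights.

## V. Feedback synthesis

Let $K$ be the $n\times n$ matrix that agrees with $A$ on the block $[\mathcal W^\perp,\mathcal W]$ and vanishes elsewhere. The static feedback of [3] subtracts $K$ from the state matrix, which cancels the edges leaving $\mathcal W$. Put

$$R'=(sI-A_0+K)^{-1},\qquad Q_0=(K-KR'K)[\partial_+\mathcal W,\partial_-\mathcal W].$$

The matrix $Q_0$ is the Youla parameter of that exact solution.

**Theorem 5.** Under Assumption 1, let $v_0\notin\mathcal D\cup\mathcal T$ and $\ell\ge\max\{1,\log n\}$. Let $\mathcal B,\mathcal C,M,M'$ be as in (4) and (5). Apply the input $-x_{v_0}$ at $v_0$, and between $\mathcal C$ and $\mathcal B$ apply

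$$\dot{\hat x}=A_0\hat x+Bu,\qquad u=-Q(s)(y-C\hat x),\qquad Q=M'Q_0M. \tag{6}$$

The closed loop is internally stable, $\|G_{zw}\|_\infty\lesssim n^{14}e^{-\ell/2}$, and $\|Q\|_\infty\lesssim n^6e^{8\ell}$. With the constant matrices of Theorem 2, the same holds with $\|G_{zw}(0)\|$ in place of $\|G_{zw}\|_\infty$.

*Remark 2.* The choice $\ell\asymp\log(n/\varepsilon)$ makes $\|Q\|_\infty$ polynomial in $n/\varepsilon$. The controller is centralized and uses the weights of the whole network, whereas the exact static feedback uses only those on the cut.

## VI. Examples

*Example 1.* Consider a cylindrical grid made of $q+1$ rings of $p$ nodes. Let $\mathcal D$ and $\mathcal T$ be the end rings, let $\Gamma=0$ and $\lambda\ge4$, and take arbitrary weights in $[1/\lambda,1]$. Corollary 1 applies. By convexity the linear potential is optimal, so

$$\kappa(\ell)=pq\,H_\ell(1/q)\asymp p\min\{1,\ell/q\}.$$

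For $p=q$ and $\varepsilon=n^{-10}$, the optimal number of nodes lies between the orders $\log n$ and $\log n\,(\log\log n)^2$. Exact decoupling needs order $\sqrt n$.

*Example 2.* The term $h$ cannot be omitted. In Example 1, take unit weights and delete the edges of all rings except the two end ones. This leaves $\kappa(\ell)$ unchanged.

Take $v_0\in\mathcal D$ and $x=R(0)Dw$. Then $(I+qL_{\mathcal T})x_{\mathcal T}=x_{\mathcal D}$, where $L_{\mathcal T}$ is the Laplacian of the target ring. Also $\|x_{\mathcal D}\|\ge\|w\|/7$, because $\|A_0\|\le7$. Hence all $p$ singular values of $R(0)[\mathcal T,\mathcal D]$ are at least $1/(35q)$. By inequality (16) of Appendix D, every $\varepsilon<1/(35q)$ requires at least $p-1$ inputs.

## VII. Conclusion

For diffusive networks with bounded degrees, comparable weights and bounded $h$, a tolerance $\varepsilon$ allows the minimum cut to be replaced by a soft cut, up to a doubly logarithmic factor. For the planar networks of Corollary 1 and $\varepsilon\le n^{-10}$, the soft cut is also necessary. We do not know whether the factor $(\log\log(1/\varepsilon))^2$ can be removed. We have not bounded the order of the controller, and we claim no matching lower bound for nonplanar networks.

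## Appendix A. Proofs of Section II

**Proof of Proposition 1.** We have $H_\ell(y)=\max_{|f|\le1}(fy-f^2/(2\ell))$. The infimum of $\sum_ef_e\nabla_e\varphi$ over the feasible $\varphi$ is $\operatorname{val}f$ if $f$ is a flow, and $-\infty$ otherwise. The minimax theorem gives (a). The same formula gives $H_\ell\le H_{\alpha\ell}\le\alpha H_\ell$, hence (c).

The upper bounds in (b) follow from $H_\ell(y)\le\min\{|y|,\ell y^2/2\}$. For the lower bound, insert in (a) the flow along $\kappa_\infty$ edge-disjoint paths, which has $\|f\|^2\le n\kappa_\infty$. For small $\ell$, insert $\ell$ times the gradient of the minimizer defining $g$.

For (d), choose among the minimizers one with least $\sum_e(\nabla_e\varphi)^2$. Suppose that a component of $\{\varphi>t\}$, with $0<t\le1$, misses $\mathcal T$. Lowering $\varphi$ to $t$ on it increases no $|\nabla_e\varphi|$ and decreases at least one, a contradiction. The case $t=1$ gives $\varphi\le1$. Sublevel sets are treated symmetrically. ∎

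**Proof of Proposition 2.** Suppose there are $r$ classes. A cycle of $\mathcal F$ contains an even number of cut edges, all in one class. The indicators of the classes therefore span an $r$-dimensional subspace of $\mathcal F^\perp\subseteq\mathbb F_2^{\mathcal E}$.

The cut space has codimension $b$ in $\mathcal F^\perp$. So the cuts contained in the given cut form a space of dimension at least $r-b$. Each such cut is the edge boundary of a union of components of $\{\varphi<t\}$ and $\{\varphi>t\}$. By Proposition 1(d), this space has dimension at most $\operatorname{comp}(\mathcal D)+\operatorname{comp}(\mathcal T)-1$. ∎

## Appendix B. Proofs of Section III

The *patch* $\mathcal P_e$ of an edge $e$ is the subgraph formed by $e$ and the cycles of $\mathcal F$ through $e$. It is connected and has at most $\lambda^2$ edges, and each edge lies in at most $\lambda^2$ patches. Let $I_e$ be the smallest interval containing the values of $\varphi$ on $\mathcal P_e$, and let $\rho_e$ be its length.

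A *level* is a number $t\in(0,1/3)$ that is not a value of $\varphi$. The edge $e$ is *active* at $t$ if $t\in I_e$. Put

$$\nu(t)=\sum_{e\text{ active}}\min\{1,\ell\rho_e\}.$$

We have $\rho_e\le\lambda^2\max_{e'\in\mathcal P_e}|\nabla_{e'}\varphi|$ and $2H_\ell(y)\ge\min\{|y|,\ell y^2\}$. Therefore

$$\int\nu(t)\,dt\le\sum_e\min\{\rho_e,\ell\rho_e^2\}\lesssim\kappa(\ell).$$

By Markov's inequality, there is a set of *good* levels, of measure at least $1/6$, on which $\nu(t)\lesssim\kappa(\ell)$.

Let $\mathcal Y=\{v\in\partial_-\mathcal W:\varphi(v)\ge1/3\}$. Let $\omega_e(t)$ be the fraction of $I_e$ lying above $t$, taken to be $0$ or $1$ when $I_e$ is a point. Define the following nonnegative Hermitian forms on $\mathcal X$:

$$O_{\mathcal S}(x)=\|x_{\mathcal S}\|^2,\qquad E_e(x)=\sum_{u,v\in\mathcal P_e}\|x_u-x_v\|^2\ \lesssim\sum_{e'\in\mathcal P_e}\|\nabla_{e'}x\|^2,$$

$$F_t=\sum_e\omega_e(t)E_e+n^{-2}O_{\mathcal Y},\qquad J_t=\sum_{e\text{ active}}\frac{E_e}{\rho_e}.$$

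The form $F_t$ is nonincreasing in $t$ and satisfies $F_t(x)\lesssim\|x\|^2$. At every level, $dF_t/dt=-J_t$.

**Lemma 1.** For each good level $t$ and each $\alpha\ge1$, there is a set $\mathcal S=\mathcal S(t,\alpha)\subseteq\{\varphi<t\}$ with $|\mathcal S|\lesssim\alpha k$ such that

$$F_t\lesssim\frac{J_t}{\alpha\ell}+O_{\mathcal S}\quad\text{on }\mathcal X. \tag{7}$$

The set does not depend on the weights or on $\mathcal H,Z,Y_v$.

*Proof.* Put $\theta=1/(\alpha\ell)$ and $\mathcal U=\{\varphi>t\}$. Call an active edge *heavy* if $\rho_e>\theta$ and *light* otherwise. Every cut edge $e$ between $\mathcal U$ and $\mathcal U^\perp$ is active. Let $u(e)$ be its endpoint in $\mathcal U^\perp$.

By Proposition 2, the light cut edges form at most $h+\lambda^2\#\{\text{heavy edges}\}$ classes under linking. Give $e$ the weight $\rho_e$. In each class, root a spanning tree and repeatedly remove a minimal descendant subtree of weight at least $\theta$. This splits the class into connected *clusters* of weight at most $(\lambda^2+1)\theta$. At most one of them has weight less than $\theta$.

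In each cluster $c$ choose an edge $e$ and put $u_c=u(e)$. Let $\mathcal S$ consist of the nodes $u_c$ and of all nodes of $\mathcal U^\perp$ lying in the patch of a heavy edge. Then

$$|\mathcal S|\lesssim h+\sum_{e\text{ active}}\min\{1,\rho_e/\theta\}\le h+\alpha\nu(t)\lesssim\alpha k.$$

Fix $x\in\mathcal X$ and put $\Xi=\theta J_t(x)+O_{\mathcal S}(x)$. For a cluster $c$, let $\Lambda_c=\sum_{e\in c}E_e(x)^{1/2}$. The Cauchy–Schwarz inequality and the connectedness of $c$ give

$$\sum_c\Lambda_c^2\lesssim\theta J_t(x),\qquad\|x_{u(e)}\|\le\|x_{u_c}\|+\Lambda_c\quad(e\in c). \tag{8}$$

Let $\mathsf E$ be the sum of $\|\nabla_ex\|^2$ over the edges with at least one endpoint in $\mathcal U$. Since $\mathcal U$ misses $\mathcal D$, we have $\sum_{v\in\mathcal U}\langle(\mathcal Lx)_v,x_v\rangle=0$. On each cut edge write $x_v=(x_v-x_{u(e)})+x_{u(e)}$, and take real parts. This gives

$$\frac{\mathsf E}{3\lambda}\le\sum_{e\text{ cut}}\|\nabla_ex\|\,\|x_{u(e)}\|.$$

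By (8), a cluster contributes at most $2\Lambda_c^2+\|x_{u_c}\|^2$ to the right-hand side. The heavy cut edges contribute at most $(\lambda\,\mathsf E\,O_{\mathcal S}(x))^{1/2}$ in total. A node represents at most $\lambda$ clusters, so $\mathsf E\lesssim\Xi$.

We now bound the terms of $F_t(x)$.

- An inactive edge with $\omega_e(t)>0$ has its patch in $\mathcal U$, and a heavy edge has its patch in $\mathcal U\cup\mathcal S$. Together these edges contribute $O(\mathsf E+O_{\mathcal S}(x))$.
- The light edges contribute at most $\theta J_t(x)$.
- Each $v\in\mathcal Y\subseteq\mathcal U$ is joined to some $u(e)$ by a path of at most $n$ edges, all meeting $\mathcal U$. By (8) and the definition of $\mathcal S$, $\|x_{u(e)}\|^2\lesssim\Xi$. Hence $\|x_v\|^2\lesssim n\Xi$, and $n^{-2}O_{\mathcal Y}(x)\lesssim\Xi$.

Adding these bounds proves (7). ∎

**Proof of Theorem 1.** Identify forms with operators on $\mathcal X$. Put $\eta=n^2e^{4\ell}$ and $\mu=\eta\tau n\ell\le\tau e^{8\ell}$, and define

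$$\Phi(t,\mathcal S)=\log\frac{\det(I+\mu O_{\mathcal S}+\eta F_t)}{\det(I+\mu O_{\mathcal S})},\qquad\Sigma_{\mathcal S}=(I+\mu O_{\mathcal S}+\eta F_t)^{-1}.$$

Thus $\Phi=\sum_i\log(1+\xi_i)$, where $\xi_1\ge\xi_2\ge\cdots$ are the eigenvalues of $\eta F_t$ relative to $I+\mu O_{\mathcal S}$. By the min–max principle, $\Phi$ is nonincreasing in both $t$ and $\mathcal S$.

We have $\log(1+\xi)\le(1+\log(1+\xi))\,\xi/(1+\xi)$ and $\xi_1\lesssim e^{6\ell}$. Hence, at every level,

$$\Phi(t,\mathcal S)\lesssim\ell\operatorname{tr}(\eta F_t\Sigma_{\mathcal S}),\qquad|\partial_t\Phi(t,\mathcal S)|=\operatorname{tr}(\eta J_t\Sigma_{\mathcal S}).$$

Let $t$ be good and $\mathcal S'=\mathcal S(t,\alpha)$. Apply the first relation to $\mathcal S\cup\mathcal S'$ and insert (7). Since $\Sigma_{\mathcal S\cup\mathcal S'}\preceq\Sigma_{\mathcal S}$ and $\mu\operatorname{tr}(O_{\mathcal S'}\Sigma_{\mathcal S\cup\mathcal S'})\le\tau n$, we obtain

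$$\Phi(t,\mathcal S\cup\mathcal S')\le\frac{c_1}{\alpha}|\partial_t\Phi(t,\mathcal S)|+c_1. \tag{9}$$

*Step 1: a bound without measurements.* Write $\Phi_0(t)=\Phi(t,\emptyset)$. The form $O_{\mathcal S'}$ has rank $j\le\tau|\mathcal S'|$, and interlacing gives $\xi_{i+j}(t,\emptyset)\le\xi_i(t,\mathcal S')$. So (9) implies, for every good $t$ and every $\alpha\ge1$,

$$\Phi_0(t)\le\frac{c_2}{\alpha}|\Phi_0'(t)|+c_2\alpha\tau k\ell.$$

Put $\Phi_*=2c_2\tau k\ell$. When $\Phi_0(t)\ge\Phi_*$, the choice $\alpha=\Phi_0(t)/\Phi_*$ yields $(1/\Phi_0)'(t)\ge1/(2c_2\Phi_*)$.

Choose $t_0$ so that the good levels below it have measure $1/12$. Either $\Phi_0(t_0)<\Phi_*$, or we can integrate the last inequality over these levels, since $1/\Phi_0$ is nondecreasing. In both cases

$$\Phi(t_0,\emptyset)\lesssim\tau k\ell. \tag{10}$$

*Step 2: repeated halving.* Let $r=\lceil\log_2(2\tau)\rceil$ and $\mathcal S_0=\emptyset$. Choose $t_0<t_1<\dots<t_r\le1/3$ so that the good levels in each interval $(t_{i-1},t_i)$ have measure $1/(12r)$.

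The average of $|\partial_t\Phi(t,\mathcal S_{i-1})|$ over the good levels of the $i$-th interval is at most $12r\,\Phi(t_{i-1},\mathcal S_{i-1})$. Choose one such level $t$ at which the average is not exceeded, and put $\mathcal S_i=\mathcal S_{i-1}\cup\mathcal S(t,24c_1r)$. By (9) and monotonicity,

$$\Phi(t_i,\mathcal S_i)\le\tfrac12\Phi(t_{i-1},\mathcal S_{i-1})+c_1. \tag{11}$$

Consequently $|\mathcal S_r|\lesssim kr^2$ and, by (10), $\Phi(t_r,\mathcal S_r)\lesssim k\ell$.

*Step 3: greedy completion.* Start with $\mathcal S''=\emptyset$ and write $\Theta=I+\mu O_{\mathcal S_r}+e^{4\ell}O_{\mathcal S''}$. While some $v\in\mathcal Y$ and $x\in\mathcal X$ satisfy $e^{2\ell}\|x_v\|^2>\Theta(x)$, add $v$ to $\mathcal S''$.

Such a node is not already in $\mathcal S''$, and adding it raises $\log\det\Theta$ by more than $2\ell$. At all times $\Theta\preceq I+\mu O_{\mathcal S_r}+\eta F_{t_r}$. The procedure therefore stops with

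$$|\mathcal S''|\le\Phi(t_r,\mathcal S_r)/(2\ell)\lesssim k. \tag{12}$$

Let $\mathcal C=\mathcal S_r\cup\mathcal S''\cup(\partial_-\mathcal W\smallsetminus\mathcal Y)$. Each node of the last set lies on an edge with $|\nabla_e\varphi|>1/15$, so there are $O(\kappa(\ell))$ of them. For these nodes (3) is trivial. For $v\in\mathcal Y$, the stopping rule and $\mathcal S_r\cap\mathcal S''=\emptyset$ give

$$\|x_v\|^2\le e^{-2\ell}\big(\|x\|^2+\mu\|x_{\mathcal C}\|^2\big),$$

which implies (3). ∎

**Proof of Theorem 2.** In this proof $\gamma_v$ includes the additional leak at $v_0$.

*Step 1: the space $\mathcal H$.* Write $s=e^\zeta$, and consider the rectangles

$$\Omega=\{|\operatorname{Re}\zeta|<5\ell+1,\ |\operatorname{Im}\zeta|<3\pi/4\},\qquad\Omega_0=\{|\operatorname{Re}\zeta|\le5\ell,\ |\operatorname{Im}\zeta|\le\pi/2\}.$$

Let $\mathcal A$ be the Hilbert space of analytic functions on $\Omega$ that are square integrable for area. Choose $O(\ell)$ points of $\Omega_0$ such that the discs of radius $1/4$ about them cover $\Omega_0$. Let $\mathcal J\subset\mathcal A$ consist of the functions vanishing to order $\lceil20\ell\rceil$ at all these points. Its codimension is $\tau\lesssim\ell^2$. The mean value inequality, and the Schwarz lemma on discs of radius $1/2$, give

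$$\sup_{\Omega_0}|f|\lesssim\|f\|\quad(f\in\mathcal A),\qquad\sup_{\Omega_0}|f|\lesssim e^{-13\ell}\|f\|\quad(f\in\mathcal J). \tag{13}$$

Define the sesquilinear form

$$\beta(f,f')=\int_\Omega e^{-i\operatorname{Im}\zeta/2}\,f\,\overline{f'}\,d\text{Area},$$

summed over components for vector functions. Since $\cos(3\pi/8)>1/3$, we have $\operatorname{Re}\beta(f,f)\ge\|f\|^2/3$ and $\operatorname{Re}\beta(sf,f)\ge0$.

Let $\mathcal H=\{f'\in\mathcal A:\beta(\mathcal J,f')=0\}$. By the Lax–Milgram theorem, $\beta$ is represented by an invertible operator. Hence $\dim\mathcal H=\tau$, and $\beta(f,\mathcal H)=0$ implies $f\in\mathcal J$.

Define $Z$ and $Y_v$ on $\mathcal H$ by $\langle f,Zf'\rangle=\beta(f,f')$ and $\langle f,Y_vf'\rangle=\beta((s+\gamma_v)f,f')$. They satisfy the hypotheses of Theorem 1, and

$$\langle p,\mathcal Lx\rangle=\beta((sI-A_0)p,x)\qquad(p,x\in\mathcal H^{\mathcal V}).$$

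Let $\mathcal C$ be the set given by Theorem 1. It has the required size.

*Step 2: duality.* Fix $v\in\partial_-\mathcal W$ and regard $\mathbf e_v$ as a constant vector function, of norm $O(\sqrt\ell)$. By (3) and the Hahn–Banach theorem, the functional $x\mapsto\beta(\mathbf e_v,x)$ on $\mathcal X$ is the sum of a functional of $x$ of norm $O(\sqrt\ell e^{-\ell})$ and a functional of $x_{\mathcal C}$ of norm $O(\sqrt{\ell\tau}e^{3\ell})$.

Since $\|Z^{-1}\|\le3$, both can be represented through $\beta$. We obtain $\varrho,q\in\mathcal H^{\mathcal V}$, with $q$ supported on $\mathcal C$, such that

$$\|\varrho\|\lesssim e^{-\ell/2},\qquad\|q\|\lesssim e^{4\ell},\qquad\beta(\mathbf e_v-q-\varrho,x)=0\quad\forall x\in\mathcal X.$$

By the definition of $\mathcal X$, an antilinear functional vanishing on it has the form $\langle p,\mathcal Lx\rangle$ with $p_{\mathcal D}=0$. So for some such $p\in\mathcal H^{\mathcal V}$,

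$$\beta((sI-A_0)p,x)=\beta(\mathbf e_v-q-\varrho,x)\qquad\forall x\in\mathcal H^{\mathcal V}.$$

Taking $x=p$ and using (2) gives $\|p\|\lesssim n^2e^{4\ell}\le e^{6\ell}$. The residual

$$\Delta=(sI-A_0)p-(\mathbf e_v-q-\varrho)$$

has all its components in $\mathcal J$, and $\|\Delta\|\lesssim e^{11\ell}$ because $|s|\lesssim e^{5\ell}$ on $\Omega$. Now $R(\mathbf e_v-q)=p+R(\varrho-\Delta)$ and $p_{\mathcal D}=0$. By (2) and (13),

$$\|(R(\mathbf e_v-q))_{\mathcal D}\|\lesssim n^2e^{-\ell/2}\quad\text{and}\quad\|q\|\lesssim e^{4\ell}\qquad\text{pointwise on }\Omega_0. \tag{14}$$

*Step 3: the whole half-plane.* Put $\delta=e^{-5\ell}$ and $\tilde s=(s+\delta)/(1+\delta s)$. This map sends the closed right half-plane, including $\infty$, onto the closed disc with diameter $[\delta,1/\delta]$. That disc lies in $\exp\Omega_0$. For an eigenvalue $-a$ of $A_0$ and $\operatorname{Re}s\ge0$,

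$$\Big|\frac1{s+a}-\frac1{\tilde s+a}\Big|=\frac{\delta|1-s^2|}{|s+a|\,|(1+a\delta)s+a+\delta|}\le\delta\,\frac{1+|s|^2}{a^2+|s|^2}\lesssim\delta n^4.$$

As $A_0$ is symmetric, $\|R(s)-R(\tilde s)\|\lesssim\delta n^4$. Put $\hat q(s)=q(\log\tilde s)$. Then (14) gives

$$\|(R(s)(\mathbf e_v-\hat q(s)))_{\mathcal D}\|\lesssim n^4e^{-\ell/2}\qquad(\operatorname{Re}s\ge0).$$

As a function of $\tilde s$, $\hat q$ is analytic near the closed disc. We can therefore replace it by a Taylor polynomial in $\tilde s$ while keeping these estimates. Such a polynomial is proper and rational in $s$, and its only possible pole is $-1/\delta$. Averaging $\hat q(s)$ with $\overline{\hat q(\bar s)}$ makes it real-rational.

Take $\hat q_{\mathcal C}^\top$ as row $v$ of $M$. Since $R$ is symmetric and $M$ has at most $n$ rows, (4) follows.

*The case $s=0$.* Apply Theorem 1 with $\mathcal H=\mathbb C$, $Z=1$ and $Y_v=\gamma_v$, so that $|\mathcal C|\lesssim k$. Step 2, with $\beta$ the ordinary inner product, gives $-A_0p=\mathbf e_v-q-\varrho$ with no residual. Take $\operatorname{Re}q_{\mathcal C}^\top$ as row $v$ of $M$. ∎

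## Appendix C. Proofs of Sections V and IV-A

**Proof of Theorem 5.** The local loop replaces $A$ by $A_0$. The error $x-\hat x$ has state matrix $A_0$ and is driven only by $w$. It drives a stable realization of $Q$, which in turn drives $\hat x$. The closed loop is a cascade of stable systems, provided $Q_0$ is stable, and

$$G_{zw}=R[\mathcal T,\mathcal D]-R[\mathcal T,\mathcal B]\,M'Q_0M\,R[\mathcal C,\mathcal D].$$

The matrix $A_0-K$ is block triangular, and its diagonal blocks are principal submatrices of $A_0$. By (2), $R'$ and $Q_0$ are stable with norms $O(n^4)$. Moreover $R'[\mathcal T,\mathcal D]=0$. Applying the resolvent identity twice gives $R'=R-R(K-KR'K)R$, so

$$R[\mathcal T,\mathcal D]=R[\mathcal T,\partial_+\mathcal W]\,Q_0\,R[\partial_-\mathcal W,\mathcal D]. \tag{15}$$

Substitute (15) in the formula for $G_{zw}$ and use (2), (4) and (5). This gives

$$\|G_{zw}\|_\infty\lesssim n^4\big(n^7e^{-\ell/2}+n^{10}e^{-\ell}\big)\lesssim n^{14}e^{-\ell/2}.$$

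The bound on $Q$ follows from those on its three factors. The argument at $s=0$ is the same. ∎

**Proof of Theorem 3.** If some node lies outside $\mathcal D\cup\mathcal T$, take it as $v_0$. Apply Theorem 5 with the parameter $c\log(n/\varepsilon)$, where $c$ is a sufficiently large constant. The placement, with $v_0$ added to both sets, is admissible. Its size is bounded by Theorem 2 and Proposition 1(c).

If $\mathcal V=\mathcal D\cup\mathcal T$, then $\kappa(\ell)=\kappa_\infty H_\ell(1)\gtrsim\kappa_\infty$. Use the exact static feedback for $\mathcal W=\mathcal D$, which needs at most $2\kappa_\infty$ nodes. The closed-loop matrix is block triangular. Its diagonal blocks are proper principal submatrices of $A$, hence negative definite. ∎

**Proof of Proposition 3.** If $\mathcal V=\mathcal D\cup\mathcal T$, the preceding placement is already independent of the weights. Otherwise, the weights enter the placement only through the choice of levels in Step 2 of the proof of Theorem 1, and through Step 3 of that proof.

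Use instead $r=\lceil\log_2(2\tau k\ell)\rceil$ rounds. Draw the levels independently and uniformly from the good levels of the $r$ intervals. Then (11) holds in conditional expectation, and (10) gives $\mathbb E\,\Phi(t_r,\mathcal S_r)\lesssim1$. By (12) and Markov's inequality, Step 3 would add a node with probability $O(1/\ell)$.

For a large enough constant $c$ in the proof of Theorem 3, this probability is at most $1/4$ for the outputs and at most $1/4$ for the inputs. Omitting Step 3 gives the required placement, of size $O(kr^2)$. ∎

## Appendix D. Proofs of Section IV-B

We use the following form of Fomin's identity [15]. Consider a finite Markov chain that almost surely reaches a set $\mathcal D$, where it is stopped. Let $P[t,d]$ be the probability that it stops at $d$ when started at $t$. Let $t_1,\dots,t_p\notin\mathcal D$ be distinct, let $d_1,\dots,d_p\in\mathcal D$ be distinct, and let $X_j$ be independent trajectories from $t_j$. Then

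$$\det(P[t_i,d_j])=\sum_{\sigma}\operatorname{sgn}(\sigma)\Pr\big(X_j\text{ stops at }d_{\sigma(j)}\ \forall j,\ \ X_j\cap\operatorname{LE}(X_i)=\emptyset\ \ \forall i<j\big).$$

Here $\sigma$ ranges over permutations and $\operatorname{LE}$ denotes chronological loop erasure.

Under Assumption 2, let $\mathcal G'$ be the part of $\mathcal G$ in the closed annulus between the two discs. It is connected. Let $L'$ be its Laplacian. Let $P$ be the matrix of hitting probabilities of $\mathcal D$ for the weighted random walk on $\mathcal G'$, with rows indexed by the cycle bounding $\mathcal T$.

**Lemma 2.** Under Assumptions 1 and 2, let $\ell>0$ satisfy $\kappa(\ell)\ge10\lambda$. Then there is an integer $j_*\gtrsim\kappa(\ell)$ with $\sigma_{j_*}(P)\ge n^{-5/2}e^{-2c_3\ell}$.

*Proof.* Let $f$ be optimal in Proposition 1(a), and put $V=\operatorname{val}f$. Then $V\ge\kappa(\ell)$ and $\|f\|^2\le2\ell V$. The flow has no directed cycle, and no edge carries flow into $\mathcal D$ or out of $\mathcal T$. Otherwise, subtracting a small multiple of a directed cycle or path would improve the objective. In particular, $f$ vanishes on the edges in the two closed discs.

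Let $p$ be the largest odd integer with $10\lambda p\le V$. Then $V\le30\lambda p$.

*Step 1: disjoint channels.* On the faces of the universal cover of the annulus, $f$ has a stream function $\theta$. Its jump across an edge is the flow in that edge, and it increases by $V$ in one turn.

For $j=1,\dots,p$, let $\chi_j$ be a primitive of the indicator of $[10\lambda j,10\lambda j+1]+V\mathbb Z$. The jumps of $\chi_j\circ\theta$ define a flow $f^j$ of value one. It has the direction of $f$ on every edge where it is nonzero, and $\sum_j|f^j_e|\le|f_e|$. Hence each $f^j$ is a convex combination of $\mathcal D$-to-$\mathcal T$ paths, and $\sum_j\|f^j\|^2\le\|f\|^2$.

For a node $v$ of $\mathcal G'$, let $\theta_v\in\mathbb R/V\mathbb Z$ be the value on one incident face of the annulus. The values on the other incident faces of the annulus are within $\sum_{e\ni v}|f_e|\le\lambda$ of $\theta_v$. Define

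$$\psi_j(v)=\max\big\{0,\min\{1,\ 4-\operatorname{dist}(\theta_v,10\lambda j)/\lambda\}\big\}.$$

These functions have disjoint supports. If $f^j_e\ne0$, then the values at both endpoints of $e$ are within $\lambda+2$ of $10\lambda j$, so $\psi_j=1$ at both.

Adjacent nodes $u,v$ share a face of the annulus. Thus $\operatorname{dist}(\theta_u,\theta_v)\le\sum_{e\ni u}|f_e|+\sum_{e\ni v}|f_e|$. At most two of the $\psi_j$ vary along any one edge, and it follows that

$$\sum_j\|\nabla\psi_j\|^2\lesssim\|f\|^2.$$

*Step 2: crossing a channel.* Let $\pi_j(v)$ be the probability that the walk from $v$ reaches $\mathcal D$ with its entire trajectory in $\operatorname{supp}\psi_j$. On $\mathcal U_j=\{\pi_j>0\}$ we have $L'\pi_j\ge0$. The set $\mathcal U_j$ is a union of components of $\operatorname{supp}\psi_j$, and it contains all the paths of $f^j$.

Drop the index $j$, multiply $L'\pi$ by $\psi^2/\pi$, and sum over $\mathcal U$. An edge $uv$ inside $\mathcal U$ contributes

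$$a_{uv}\Big[(\psi_u-\psi_v)^2-\Big(\sqrt{\pi_v/\pi_u}\,\psi_u-\sqrt{\pi_u/\pi_v}\,\psi_v\Big)^2\Big].$$

An edge leaving $\mathcal U$ contributes $a_{uv}(\psi_u-\psi_v)^2$. The total is nonnegative. Where $\psi_u=\psi_v=1$, the subtracted square is at least $(\log\pi_u-\log\pi_v)^2$. Therefore

$$\sum_{e:\,f^j_e\ne0}(\nabla_e\log\pi_j)^2\le\lambda\|\nabla\psi_j\|^2.$$

The paths of $f^j$ start at nodes where $\pi_j=1$. So $-\sum_ef^j_e\nabla_e\log\pi_j$ is an average of $\log(1/\pi_j)$ over their endpoints in $\mathcal T$. Some such endpoint $t_j$ therefore satisfies

$$\log(1/\pi_j(t_j))\le\|f^j\|^2+\lambda\|\nabla\psi_j\|^2.$$

Summing over $j$ and using $\|f\|^2\lesssim\ell p$ gives $\prod_j\pi_j(t_j)\ge e^{-c_3\ell p}$. Choose $d_j\in\mathcal D$ at which the confined walk from $t_j$ stops with probability at least $\pi_j(t_j)/n$.

*Step 3: a large minor.* Apply Fomin's identity to the nodes $t_j$ and $d_j$. Walks confined to the supports of the $\psi_j$ are disjoint. The identity permutation therefore contributes at least $(e^{-c_3\ell}/n)^p$.

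In every nonzero term, the loop erasures are disjoint paths joining the two boundary circles of the annulus, so they preserve cyclic order. Since the identity occurs, every permutation that occurs is a power of one $p$-cycle. As $p$ is odd, all signs are positive. Hence

$$\det(P[t_i,d_j])\ge(e^{-c_3\ell}/n)^p.$$

This submatrix is substochastic, so its norm is at most $\sqrt n$. For $j_*=(p+1)/2$, its determinant is thus at most $n^{j_*/2}\sigma_{j_*}(P)^{j_*}$. Comparing the two bounds proves the lemma. ∎

**Proof of Theorem 4.** Let $m$ be the smaller of the numbers of inputs and outputs. Since $A=-L$ is singular, internal stability forces $m\ge1$. Define $R$ with $v_0\in\mathcal D$.

Let $\mathsf K(s)$ be the controller. The matrices $sI-A-B\mathsf K(s)C$ and $sI-A_0$ differ by a matrix of rank at most $m+1$, and so do their inverses. Hence $G_{zw}(s)-R(s)[\mathcal T,\mathcal D]$ has rank at most $m+1$ for all but finitely many $s$. By continuity this also holds at $s=0$. Consequently

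$$\varepsilon\ge\|G_{zw}(0)\|\ge\sigma_{m+2}\big(R(0)[\mathcal T,\mathcal D]\big). \tag{16}$$

We next compare this matrix with $P$. Let $x=R(0)Dw$. Since $R(0)\succeq I/(2\lambda+1)$, the map $w\mapsto x_{\mathcal D}$ is invertible and $\|w\|\lesssim\|x_{\mathcal D}\|$.

Outside $\mathcal D$ we have $Lx=0$. On the nodes of $\mathcal G'$ outside $\mathcal D$, the vector $L'x$ is therefore due only to the deleted edges in the target disc, and has norm $O(\|x_{\mathcal T}\|)$. As in (2), the Dirichlet Laplacian of $\mathcal G'$ has an inverse of norm at most $\lambda n^2$. So $x$ differs from the $L'$-harmonic extension of $x_{\mathcal D}$ by $O(n^2\|x_{\mathcal T}\|)$. That extension equals $Px_{\mathcal D}$ on the target cycle, and hence $\|Px_{\mathcal D}\|\lesssim n^2\|x_{\mathcal T}\|$. The min–max principle gives, for every $j$,

$$\sigma_j\big(R(0)[\mathcal T,\mathcal D]\big)\gtrsim n^{-2}\sigma_j(P). \tag{17}$$

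Put $\ell'=\log(1/\varepsilon)/(8c_3)$. By Proposition 1(c) and $\varepsilon\le n^{-10}$, we have $\kappa(\ell')\asymp\kappa(\ell)$. If $\kappa(\ell')<10\lambda$, or if $n$ is bounded by a constant, then $\kappa(\ell)\lesssim1$ and $m\ge1$ suffices.

Otherwise, Lemma 2 and (17) give an index $j_*\gtrsim\kappa(\ell)$ with

$$\sigma_{j_*}\big(R(0)[\mathcal T,\mathcal D]\big)\gtrsim n^{-5}\varepsilon^{1/4}\ge n^{5/2}\varepsilon.$$

For $n$ larger than a constant, this singular value exceeds $\varepsilon$. Then (16) forces $m+2>j_*$. Together with $m\ge1$, this gives $m\gtrsim1+\kappa(\ell)$. ∎

**Proof of Corollary 1.** The face boundaries, taken modulo two, generate the cycle space. Decompose those of the faces with at most $\lambda$ sides into edge-disjoint cycles, and let $\mathcal F$ consist of these cycles. Each edge lies on at most two of them, and $b\le\lambda$.

Since $\mathcal G$ is connected, every node in either disc is joined within that disc to the bounding cycle. Thus $\mathcal D$ and $\mathcal T$ are connected, and $h\lesssim1$. The claim follows from Theorems 3 and 4. ∎
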